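\documentclass[11pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}[equation]{Theorem}
\newtheorem{lemma}[equation]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[equation]{Definition}
\newtheorem{remark}[equation]{Remark}
\newtheorem{algorithm}[equation]{Algorithm}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\begin{center}
{\Large The complexity of best least-squares approximation of equidistant data\\[3pt] by splines of degree at least two with free knots}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent\hrulefill

\noindent\textbf{Abstract}

\smallskip\noindent
We prove that, for every fixed degree $m\ge2$, least-squares approximation by splines with a prescribed number of free knots is NP-hard already for unweighted data on the abscissae $0,1,\ldots,\mu+1$. The number of knots is part of the input, and the ordinates are integers in binary notation. The minimal error can be compared with a given bound in time $2^{O(\mu)}$ times a polynomial in the input length. Under the Exponential Time Hypothesis, $2^{O(\mu)}$ cannot be replaced by $2^{o(\mu)}$. For broken lines ($m=1$) we obtain the same results on abscissae with mesh ratio arbitrarily close to one. Broken lines on exactly equidistant abscissae are not covered.

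\smallskip\noindent
\textit{Key words}: splines with free knots, cubic splines, broken lines, least-squares approximation, equidistant data, NP-hardness, Exponential Time Hypothesis

\noindent\hrulefill

\section{Introduction}

A best least-squares approximation by splines with free knots has to be found among many local ones. If the polynomial pieces need not fit together, dynamic programming does this in polynomial time (Bellman \cite{bellman}). For continuous broken lines, Cromme, Kunath and Krebs \cite{ckk} give a finite method that runs through the possible positions of the knots relative to the data; see also Hudson \cite{hudson}. Its cost is exponential in the number of data. For higher degrees the classical methods are local (de Boor and Rice \cite{dbr}, Jupp \cite{jupp}), and \cite{ckk} points to the lack of globally convergent ones. We determine how expensive a global method must be. We do so for equidistant abscissae, the usual situation for time series, dilution series and the titanium data of \cite{ckk,dbr,jupp}.

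Earlier work on this question concerns piecewise linear functions. Aronov et al.\ \cite{aronov} give fully polynomial approximation schemes for broken lines. Maidstone, Fearnhead and Letchford \cite{mfl} and Troeng and F\"alt \cite{tf} give exact algorithms for knots on a grid and leave open whether polynomial time is possible. Narula and Dey \cite{nd} ask about NP-hardness for vector-valued data. Froese and Hertrich \cite{fh} prove NP-hardness for sums of piecewise linear ridge functions of two variables. We know of no earlier NP-hardness proof for free-knot approximation of scalar equidistant data in any degree.

Our results are the following.
\begin{itemize}
\item For every fixed $m\ge2$, in particular for cubic splines, the problem is NP-hard for $x_i=i$. Under the Exponential Time Hypothesis (ETH) it needs time exponential in the number of data (Theorem \ref{th:main}).
\item Singly exponential time suffices to decide it, for every fixed $m\ge 1$ and all rational abscissae (Theorem \ref{th:upper}).
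\item For $m=1$ the lower bounds hold for every prescribed bound $1+\tau>1$ on the mesh ratio (Theorem \ref{th:lines}). Under ETH the exponential growth observed in \cite{ckk} is therefore unavoidable.
\end{itemize}
The hard instances have ordinates with polynomially many digits, so we do not claim strong NP-hardness.

We reduce from Subset Sum. Passing a partial sum along a chain of two-way choices is a known device in computational geometry; see for example \cite{klps}. On equidistant data it meets an obstacle. There are no heavy or clustered data points that could pin the spline, and moving a knot past a data point changes the quadratic form through which all other choices interact. This change is far larger than the differences that the reduction has to detect. It must be cancelled to exponential accuracy.

\textit{Our idea is to cancel it exactly. We construct a block of data with two best approximations which agree outside the block and whose quadratic forms become perfect squares after adding the same boundary terms. One further free knot between two blocks, at a suitable real position, makes these boundary terms telescope. A small perturbation of the data then selects the solutions of a Subset Sum instance among exponentially many tied approximations.}

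We use the notation of \cite{ckk}. The polynomials of degree at most $m$ are denoted by $\PP_m$. The splines of degree $m$ with at most $k$ free simple knots form the set
\[
S^m_k:=\Big\{\pi+\sum_{j=1}^k a_j(\cdot-t_j)_+^m\ \Big|\ \pi\in\PP_m,\ a_j,t_j\in\RR\Big\}.
\]
Functions are identified with their vectors of values at the data abscissae. Unless stated otherwise, $\|\cdot\|$, $\ip{\cdot}{\cdot}$ and $\dist$ are Euclidean and refer to the abscissae under consideration.

\begin{definition}\label{def:problem}
(\textbf{Approximation problem}) Let $m\ge1$ be fixed. Given rational abscissae $x_0<\ldots<x_{\mu+1}$, an integer vector $F=(f_0,\ldots,f_{\mu+1})^t$ and positive integers $k,K$, decide whether
\[
e_k(F):=\inf_{s\in S^m_k}\|F-s\|^2\;<\;K .
\]
The binary length of the input is denoted by $N$.
\end{definition}

\section{The basic construction: cores, links and switches}

In this section all abscissae are integers, and $c,C$ are positive constants depending only on $m$. We often use that a polynomial $\pi\in\PP_m$ with discrete norm $\|\pi\|$ on an interval of large length $w$ satisfies
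\begin{equation}\label{eq:markov}
|\pi^{(l)}|\le C\,w^{-1/2-l}\,\|\pi\|
\end{equation}
within distance $O(w)$ of that interval. This follows from scaling and the equivalence of norms on $\PP_m$.

\begin{remark}\label{rem:joint}
A \textit{joint} is a point $q$ at which two polynomial pieces from $\PP_m$ meet continuously. It contributes the functions $(x-q)_+^l$, $1\le l\le m$. Up to constant factors these are limits of divided differences of $t\mapsto(x-t)_+^m$ on $m$ nodes tending to $q$. A function with $i$ joints and $k'$ further simple knots is therefore a pointwise limit of splines from $S^m_{mi+k'}$.
\end{remark}

Let $\sum''$ denote a sum whose first and last terms are halved. For $\ell\geq m$ put
\[
H_\ell(u,v):=\min\Big\{{\sum_{0\le i\le \ell}}''\pi(i)^2\ \Big|\ \pi\in\PP_m,\ \pi(0)=u,\ \pi(\ell)=v\Big\}.
\]
Let $H$ be the corresponding minimum of $\int_0^1\pi^2$. The error bound for the trapezoidal rule gives $H_\ell=\ell H+O(1/\ell)$. The reproducing kernel of $\PP_m\subset L_2[0,1]$ has the value $(m+1)^2$ at $(0,0)$ and $(1,1)$, and the value $(-1)^m(m+1)$ at $(0,1)$. Inverting this $2\times2$ matrix gives
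\[
H(u,v)=\alpha(u^2+v^2)+2\beta uv,\qquad \alpha=\frac1{m(m+2)},\quad \beta=\frac{(-1)^{m+1}\alpha}{m+1}.
\]
Let $z$ be the root of $\beta z^2+2\alpha z+\beta=0$ with $0<|z|<1$, and let $Z:=\alpha+\beta z\in(0,1)$.

\begin{definition}
Let $\eta_1,\eta_2,\eta_3$ be integers, let $\eta_0=\eta_4=0$, and let $h$ be a large integer. We call $[0,4h]$ a \textit{core}. For $\omega\in\{0,1\}$ let $Q_\omega(u,v)$ be the minimum of $\sum''_{0\le i\le 4h}s(i)^2$ over the piecewise polynomials $s$ with joints $jh+\omega\eta_j$ $(j=1,2,3)$ and with $s(0)=u$, $s(4h)=v$.
\end{definition}

\begin{lemma}\label{lem:core}
There are integers $\eta_1,\eta_2,\eta_3$ with $|\eta_j|\ge2$ such that the following holds for all large $h$.
\begin{itemize}
\item[(a)] The quadratic form $Q_1-Q_0$ is nonsingular.
\item[(b)] There are algebraic numbers $y\in[Zh,h]$, $\tilde y\in(0,h]$, $\gamma_0,\gamma_1>0$ and $z_0,z_1\ne0$ with
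\begin{equation}\label{eq:core}
Q_\omega(u,v)+yv^2-\tilde yu^2=\gamma_\omega(v-z_\omega u)^2,\qquad\omega=0,1 .
\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
Put $\psi_\omega(y):=\min_v\,[Q_\omega(1,v)+yv^2]$. For fixed $Y>0$, the number $\psi_\omega(hY)$ is the minimum over $u_1,\ldots,u_4$, with $u_0=1$, of
\[
h\Big[\sum_{i=1}^4H(u_{i-1},u_i)+Yu_4^2\Big]+\omega\sum_{i=1}^4(\eta_i-\eta_{i-1})H(u_{i-1},u_i)+O(|u|^2/h).
\]
The minimizer of the square bracket satisfies
\[
\beta u_{i-1}+2\alpha u_i+\beta u_{i+1}=0\quad(i=1,2,3),\qquad \beta u_3+(\alpha+Y)u_4=0 .
\]
So $u_i=Az^i+Bz^{-i}$, and $B=0$ holds exactly for $Y=Z$. Substitution gives
\[
H(u_{i-1},u_i)=\frac{H(1,z)}{z}\big(A^2z^{2i-1}+B^2z^{1-2i}\big).
\]
First-order perturbation of the minimum now yields
\[
\lim_{h\to\infty}\big(\psi_1(hY)-\psi_0(hY)\big)=H(1,z)(z^{-2}-1)\sum_{j=1}^3\eta_j\big(A^2z^{2j}-B^2z^{-2j}\big).
\]
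The linear forms in $\eta$ obtained for $Y=Z$ and for $Y=1$ are independent. They have opposite signs on a nonempty open cone, in which we choose an integer point with all $|\eta_j|\ge2$.

For large $h$ the function $\psi_1-\psi_0$ then has opposite signs at $Zh$ and $h$. Hence $Q_1-Q_0$ is indefinite, and since it is a binary form, (a) follows. Moreover $\psi_1-\psi_0$ is a rational function with rational coefficients, so it has an algebraic zero $y\in[Zh,h]$. Put $\tilde y:=\psi_0(y)\le H_h(1,0)\le h$. Completing the square gives \eqref{eq:core}.

Finally, $z_\omega$ is the value $u_4$ of the exact minimizer. This minimizer satisfies a tridiagonal system whose off-diagonal entries are nonzero for large $h$, because $\beta\neq0$. So $u_4=0$ would force $u_3=\ldots=u_0=0$.
\end{proof}

We fix these $\eta_j$ and put $\bar h:=\lfloor Zh/4\rfloor$. The next lemma leads from $\tilde y$ back to $y$. It is the reason for the assumption $m\ge2$.

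\begin{definition}
Let $m\ge2$. A \textit{link} is an interval $[0,\ell]$ together with the space spanned by $\PP_m$, $(x-\theta)_+^m$ and $(x-\theta)_+^{m-1}$. Let $L_\theta(v,u)$ be the minimum of $\sum''_{0\le i\le\ell}s(i)^2$ over this space subject to $s(0)=v$, $s(\ell)=u$.
\end{definition}

\begin{lemma}\label{lem:link}
Let $m\ge2$ and let $h$ be large. There are an integer $\ell\ge4\bar h$ and algebraic numbers $\theta\in[2\bar h,\ell/2]$, $\gamma_2>0$, $z_2\ne0$ such that $\min_uL_{\ell/2}(1,u)>y$ and
\begin{equation}\label{eq:link}
L_\theta(v,u)+\tilde yu^2-yv^2=\gamma_2(u-z_2v)^2 .
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:markov} on $[0,\ell/2]$ we have $L_{\ell/2}(1,u)\ge c\ell$. Choose $\ell$ so that this exceeds $y$. For $\theta\in[2\bar h,\ell/2]$ the $m+3$ spanning functions are independent on the data and depend continuously on $\theta$. Hence
\[
\chi(\theta):=\min_u\,[L_\theta(1,u)+\tilde yu^2]
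\]
is continuous there. The test function $(1-x/\theta)_+^m$ gives $\chi(2\bar h)\le2\bar h<y$, while $\chi(\ell/2)>y$. So $\chi(\theta)=y$ has a solution. It has an algebraic one, since $\chi$ is piecewise rational with algebraic coefficients. Completing the square gives \eqref{eq:link}.

It remains to show that the mixed coefficient of $L_\theta$ is nonzero. Let $B_0,\ldots,B_{m+2}$ be the B-splines of degree $m$ with $(m+1)$-fold end knots and the double knot $\theta$. If the mixed coefficient vanished, the minimizer with end values $(1,0)$ would be a nonzero combination of $B_0,\ldots,B_{m+1}$ that is orthogonal to $B_1,\ldots,B_{m+2}$ with respect to $\sum''$. The corresponding Gram minor would be zero.

By the Cauchy--Binet formula this minor is a combination, with positive weights, of the products
\[
\det\big(B_{i-1}(\xi_l)\big)_{i,l=1}^{m+2}\ \det\big(B_i(\xi_l)\big)_{i,l=1}^{m+2}
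\]
over all abscissae $\xi_1<\ldots<\xi_{m+2}$. By (A1) of Appendix A all products are nonnegative. They are positive if $0<\xi_1<\xi_2<\theta<\xi_{m+1}<\xi_{m+2}<\ell$, and such a choice exists because $m\ge2$. This is a contradiction.
\end{proof}

We next construct data that force a spline with free knots into one of the two configurations of a core. First we show that a kink uses up $m$ knots.

\begin{lemma}\label{lem:kink}
Let $g$ be a linear function plus $a(x-p)_+$, and let $w$ be large. If a spline $s$ of degree $m$ has fewer than $m$ knots in $(p-w,p+w)$, then $\|s-g\|\ge c|a|w^{3/2}$ on this interval.
\end{lemma}

\begin{proof}
Each half of the interval contains a knot-free interval of length $w/m$. Let $s^-,s^+$ be the polynomial pieces there. In the variable $\xi=(x-p)/w$ we have
\[
s^+-s^-=\sum_i b_i(\xi-\xi_i)^m
\]
with at most $m-1$ terms and $|\xi_i|\le1$. By \eqref{eq:markov}, the coefficients of this polynomial differ from those of $aw\xi$ by at most $Cw^{-1/2}\|s-g\|$.

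The coefficient of $\xi^{m-l}$ is $\pm\binom ml M_l$, where $M_l=\sum_ib_i\xi_i^l$. Some monic polynomial of degree $m-1$ with bounded coefficients vanishes at all $\xi_i$. Therefore $|M_{m-1}|\le C\sum_{l\le m-2}|M_l|$, and so $|a|w\le Cw^{-1/2}\|s-g\|$.
\end{proof}

Let $I:=[-\bar h,4h+\bar h]$. For $\sigma=(\sigma_1,\sigma_2,\sigma_3)\in\{0,1\}^3$ let $V_\sigma$ be the space of piecewise polynomials on $I$ with the five joints $0$, $jh+\sigma_j\eta_j$ $(j=1,2,3)$ and $4h$. Let $P_\sigma$ be the orthogonal projection onto $V_\sigma$. The indices $(0,0,0)$ and $(1,1,1)$ are abbreviated to $0$ and $1$.

\begin{lemma}\label{lem:switch}
Let $m\geq1$. For all large $h$ there is a data vector $G$ on $I$ with algebraic entries, called a \textup{switch}, with the following features.
\begin{itemize}
\item[(a)] $\|G-P_0G\|^2=\|G-P_1G\|^2=:E$. The difference $D:=P_1G-P_0G$ vanishes outside $(0,4h)$, is nonzero on the data, and is orthogonal to $\PP_1$.
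\item[(b)] A spline $s$ with fewer than $5m$ knots in the interior of $I$ has $\|G-s\|^2\ge(5m+1)E+2$.
\item[(c)] Let $s$ have $5m$ knots in the interior of $I$, and let $\|G-s\|^2\le E+1$. Then there is $\tilde s\in V_0\cup V_1$, with the same first and last polynomial pieces as $s$, such that
\[
\|G-s\|^2\ge\|G-\tilde s\|^2+\|s-\tilde s\| .
\]
\end{itemize}
In particular, every spline with at most $5m$ knots in the interior of $I$ has $\|G-s\|^2\ge E$.
\end{lemma}

\begin{proof}
\textit{Step 1: a limit problem.} Consider the possibly discontinuous piecewise polynomials on $[-Z/4,4+Z/4]$ with breakpoints $0,\ldots,4$, equipped with the $L_2$-norm. Let $J_j$ be the element representing the functional ``jump at $j$''. It is supported on the two pieces next to $j$. By the kernel values given above, it is nonzero at both ends of each of them.

For $\delta\in\RR^3$ let $\varphi_\delta$ be the element of least norm with jumps $(0,\delta_1,\delta_2,\delta_3,0)$. It is linear in $\delta$ and lies in the span of the $J_j$. The function $\varphi^*:=J_2/\|J_2\|_{L_2}^2$ is the unique element of least norm with jump $1$ at the point $2$. Hence $\varphi^*=\varphi_{\delta^*}$, where $\delta_2^*=1$ and $\delta^*_1,\delta^*_3\ne0$. With $\sigma\delta^*$ denoting the componentwise product, this uniqueness gives
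\begin{equation}\label{eq:mixed}
\|\varphi_{\sigma\delta^*}\|_{L_2}^2-\sigma_2\|\varphi^*\|_{L_2}^2\ \ge 0,\quad\text{with equality exactly for }\sigma=0\text{ and }\sigma=1 .
\end{equation}

We have $\varphi^*(0)=\varphi^*(4)=0$. Moreover, for $\delta_2=0$ the map $(\delta_1,\delta_3)\mapsto(\varphi_\delta(0),\varphi_\delta(4))$ is invertible. Indeed, suppose that $\varphi_\delta=\sum b_jJ_j$ vanishes at $0$ and $4$. The left limit at $0$ gives $b_0=0$, and then the right limit gives $b_1=0$. Likewise $b_4=b_3=0$, and $\delta_2=0$ gives $b_2=0$.

\smallskip
\textit{Step 2: the data.} Put
\[
a_0^*=a_4^*:=1,\qquad a_j^*:=-\delta_j^*/\eta_j\quad(j=1,2,3),\qquad \lambda^*:=\|\varphi^*\|_{L_2}^2/(2|a_2^*|).
\]
The \textit{sites} of joint $j$ are the elements of $\Sigma_j:=\{jh,\,jh+\eta_j\}$. Write $\Delta^2s(p)=s(p-1)-2s(p)+s(p+1)$. We take $G:=g+\rho$, where
\[
g(x):=\sum_{j=0}^4a_j(x-jh)_+,
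\]
and the vector $\rho$ is defined by
\[
\ip\rho s=h\Lambda\sum_{j=0}^4\sgn(a_j^*)\sum_{p\in\Sigma_j}\Delta^2s(p)+h\lambda\,\sgn(a_2^*)\,\Delta^2s(2h+\eta_2).
\]
Here $a_j=a_j^*$ for even $j$. The numbers $a_1,a_3$ and $\lambda\in[\lambda^*/2,2\lambda^*]$ are determined below. The large integer $\Lambda$ is chosen in Steps 4 and 5, independently of $h$. The constants $c,C$ do not depend on $\Lambda$, while the symbols $O$ and $o$ refer to $h\to\infty$ with $\Lambda$ fixed. Note that $\|\rho\|=O(h)$.

For $s\in V_\sigma$, subtract from each polynomial piece the corresponding linear piece of $g$. The resulting pieces have the jump $-a_j\sigma_j\eta_j$ at the $j$-th inner joint and no jump at $0$ and $4h$. They describe $s-g$, up to bounded errors at a bounded number of abscissae.

After the substitution $x=h\xi$, minimizing $\|s-g\|^2/h$ is thus a quadratic problem whose coefficients and linear constraints converge to those of Step 1. With $\delta:=(-a_j\eta_j)_{j=1,2,3}$ it follows that the rescaled pieces for $s=P_\sigma g$ converge to $\varphi_{\sigma\delta}$, and
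\[
\dist(g,V_\sigma)^2/h\to\|\varphi_{\sigma\delta}\|^2_{L_2}.
\]
In particular $\Delta^2P_\sigma g$ equals $a_j+O(1/h)$ at the $j$-th joint and $O(1/h)$ at an unused site.

By \eqref{eq:markov}, $|\ip\rho s|=O(h^{-1/2})\|s\|$ on $V_\sigma$. So $\|P_\sigma\rho\|=O(h^{-1/2})$. From
\[
\dist(G,V_\sigma)^2-\|\rho\|^2=\dist(g,V_\sigma)^2-2\ip\rho{P_\sigma g-g}-\|P_\sigma\rho\|^2
\]
we obtain, uniformly for bounded $a_1,a_3,\lambda$,
\begin{equation}\label{eq:cost}
\dist(G,V_\sigma)^2=\|\rho\|^2+h\Big(\|\varphi_{\sigma\delta}\|^2_{L_2}-2\lambda|a_2^*|\sigma_2+o(1)\Big).
\end{equation}

\smallskip
\textit{Step 3: proof of (a) and (b).} The two equations $D(0)=D(4h)=0$ are affine in $(a_1,a_3,\lambda)$ with rational coefficients. They converge to $\varphi_\delta(0)=\varphi_\delta(4)=0$. By Step 1, for large $h$ they determine $a_1,a_3$ as affine functions of $\lambda$, which tend uniformly to $a_1^*,a_3^*$.

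After this substitution, $\dist(G,V_1)^2-\dist(G,V_0)^2$ is a polynomial in $\lambda$ with rational coefficients. By \eqref{eq:cost} it changes sign at some $\lambda=\lambda^*+o(1)$. We take this algebraic value. By \eqref{eq:mixed} and \eqref{eq:cost},
\begin{equation}\label{eq:pure}
\dist(G,V_\sigma)^2>E+1\qquad\text{for }\sigma\ne0,1 .
\end{equation}

The outer pieces of $P_\sigma G$ are determined by the data and by the values at $0$ and $4h$. So $D$ vanishes outside $(0,4h)$. It is the difference of two residuals orthogonal to $\PP_1$, and $\Delta^2D(2h)=-a_2+o(1)\neq0$. This proves (a).

Since $g\in V_0$, we have $E\le\|\rho\|^2=O(h^2)$. A spline with fewer than $5m$ knots has fewer than $m$ of them in one of the five disjoint intervals $(jh-\bar h,jh+\bar h)$. Lemma \ref{lem:kink} gives $\|G-s\|\ge ch^{3/2}-O(h)$, and (b) follows.

\smallskip
\textit{Step 4: location of the knots.} Let $s$ be as in (c), and put $e:=s-g$. Since $E\leq\|\rho\|^2$,
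\begin{equation}\label{eq:apriori}
\|e\|^2-2\ip\rho e\le1 ,
\end{equation}
and therefore $\|e\|=O(h)$. Apply Lemma \ref{lem:kink} with $w=h^{3/4}$. It shows that $s$ has exactly $m$ knots within distance $h^{3/4}$ of each point $jh$, and no others.

Fix $j$. Let $t_1<\ldots<t_m$ be these knots, and let $s^-,s^+$ be the polynomial pieces to their left and right. By \eqref{eq:markov}, on $[jh-h,jh+h]$ the slopes of $s^\pm$ differ by $o(1)$ from those of the corresponding pieces of $g$. Their derivatives of order $l\ge2$ are $O(h^{1/2-l})$.

For $m\ge2$ expand $s''$, continued by $(s^\pm)''$, in the $2m-1$ B-splines of degree $m-2$ on that interval. The first $m-1$ coefficients are determined by $(s^-)''$ and the last $m-1$ by $(s^+)''$. By (A1) they are $o(1/h)$. Hence
\begin{equation}\label{eq:nu}
s''=b_j\nu_j+r,\qquad |r|=o(1/h),\qquad b_j=a_j+o(1).
\end{equation}
Here $\nu_j$ is the normalized middle B-spline, a probability measure on $[t_1,t_m]$ with density at most $m/(t_m-t_1)$. The value of $b_j$ follows by integrating over $[t_1,t_m]$. For $m=1$, \eqref{eq:nu} holds with a point mass $\nu_j$ and $r=0$.

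We have $\Delta^2s(p)=\int(1-|t-p|)_+\,s''(t)\,dt$, and different sites are at least $2$ apart. With
\[
\vartheta_j:=\int\min\{1,\dist(t,\Sigma_j)\}\,d\nu_j(t)
\]
we therefore get $\ip\rho e\le h\big(-\Lambda\sum_j|a_j|\vartheta_j+\lambda|a_2|+o(1)\big)$. Together with \eqref{eq:apriori} this yields
\begin{equation}\label{eq:better}
\|e\|\le C\sqrt h,\qquad\vartheta_j\le C/\Lambda .
\end{equation}

Let $W_j:=\min_{p\in\Sigma_j}\max_i|t_i-p|$, attained at the site $q_j$, and let $d:=t_m-t_1$. By the density bound, at least half of the mass of $\nu_j$ has distance at least $d/(8m)$ from $\Sigma_j$. All of it has distance at least $W_j-d$. One of $d$ and $W_j-d$ is at least $W_j/2$. Hence
\[
\vartheta_j\ge\min\{1,W_j\}/(32m).
\]
For large $\Lambda$ it follows that $W_j<1$ and $\vartheta_j\ge cW_j$.

\smallskip
\textit{Step 5: proof of (c).} Put $W:=\sum_jW_j$. On $[q_j-1,q_j+1]$ the slopes of $s$, $s^-$ and $s^+$ are bounded by $C$. So their values at $q_j$ differ by at most $CW_j$.

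Extend the six long polynomial pieces of $s$ up to the points $q_j$. To each of the four inner pieces add a linear function, bounded there by $CW$, so that the result $\tilde s$ is continuous. Then $\tilde s\in V_\sigma$ for some $\sigma$, the outer pieces are unchanged, and
\[
\|s-\tilde s\|\le C\sqrt h\,W .
\]

At an unused site, $s$ and $\tilde s$ have the same second difference. To compare them at $q_j$, let $r^\circ$ equal $(s^-)''$ to the left of $q_j$ and $(s^+)''$ to the right. The function $r-r^\circ$ is $o(1/h)$ and is supported in $[q_j-W_j,q_j+W_j]$. The slope of $\tilde s$ jumps at $q_j$ by $b_j+\int(r-r^\circ)+O(W/h)$. Consequently
\[
\Delta^2\tilde s(q_j)-\Delta^2s(q_j)=b_j\vartheta_j+O(W/h),
\]
and so $\ip\rho{\tilde s-s}\ge c\Lambda hW$. With \eqref{eq:better} and $W\le5$,
\[
\|G-s\|^2-\|G-\tilde s\|^2\ge2\ip\rho{\tilde s-s}-2\|e\|\,\|s-\tilde s\|-\|s-\tilde s\|^2\ge(c\Lambda-C)hW .
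\]
For large $\Lambda$ this is at least $\|s-\tilde s\|$. Finally $\|G-\tilde s\|^2\le E+1$, so $\sigma$ is $0$ or $1$ by \eqref{eq:pure}.
\end{proof}

\section{The reduction and hardness theorem}

Let $m\ge2$. We fix $h$ so large that Lemmas \ref{lem:core}, \ref{lem:link} and \ref{lem:switch} hold and $\bar h\ge2m+6$. All objects constructed so far now depend only on $m$. The numbers describing them lie in one fixed real number field.

Subtracting a polynomial from $G$, we may assume that $P_0G$ and $P_1G$ vanish to the left of $0$. We continue both functions to $\RR$ by their outer pieces. The residuals $G-P_0G$ and $G-P_1G$ are continued by zero.

\begin{definition}\label{def:chain}
(\textbf{Chain of $n$ switches}) Put $X_j:=(j-1)(4h+\ell)$. The abscissae are the integers in $[-\bar h,X_{n+1}]$. They are divided into the $n$ \textit{switch blocks} $X_j+I$ and the $n$ remaining runs of integers, the \textit{link blocks}. Put $\theta_j:=X_j+4h+\theta$ for $j<n$, and $\theta_n:=X_n+4h+\ell/2$.

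Choose an integer $M$, depending only on $m$, such that $M(x-\theta_j)_+^m$ has squared distance at least $(5m+1)E+2$ from $\PP_m$ on the abscissae with $|x-\theta_j|<m+2$. For $\omega\in\{0,1\}^n$ define
\begin{align*}
s_\omega(x)&:=\sum_{j=1}^n\Big[(P_{\omega_j}G)(x-X_j)+M(x-\theta_j)_+^m\Big],\\
r_\omega(x)&:=\sum_{j=1}^n(G-P_{\omega_j}G)(x-X_j).
\end{align*}
By Lemma \ref{lem:switch}(a), the data $F^*:=s_\omega+r_\omega$ do not depend on $\omega$. Put $k:=(5m+1)n$.

Let $T_\omega$ be the linear space spanned by the piecewise polynomials with the $5n$ joints of $s_\omega$ and by the functions $(x-\theta_j)_+^m$, $(x-\theta_j)_+^{m-1}$, $j=1,\ldots,n$.
\end{definition}

\begin{lemma}\label{lem:perturb}
For every vector $p$ with $\|p\|\le cn^{-m-1}$,
\[
\Big|\,e_k(F^*+p)-\min_\omega\big[nE+2\ip{r_\omega}p+\dist(p,T_\omega)^2\big]\Big|\le Cn^{m+1}\|p\|^3 .
\]
\end{lemma}

\begin{proof}
Let $\mathcal M_\omega$ consist of the functions with the joints of $s_\omega$ and with further terms $a_j(x-t_j)_+^m$, where $|t_j-\theta_j|<m+2$, $j=1,\ldots,n$. By Remark \ref{rem:joint} they are limits of splines from $S^m_k$. We first show that
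\begin{equation}\label{eq:reduce}
e_k(F^*+p)=\min_\omega\dist(F^*+p,\mathcal M_\omega)^2 .
\end{equation}

Since $\|F^*-s_\omega\|^2=nE$ and $p$ is small, only splines $s\in S_k^m$ with $\|F^*-s\|^2\le nE+1$ matter. Give each switch block a quota of $5m$ knots and each link block a quota of one. Knots are counted in the open interval spanned by the block. Suppose that $d\ge1$ blocks have fewer knots than their quota. Then at most $5md$ blocks have more. By Lemma \ref{lem:switch} and the choice of $M$,
\[
\|F^*-s\|^2\ge\big(n-(5m+1)d\big)E+d\big((5m+1)E+2\big)>nE+1 .
\]
So every block has exactly its quota, and there are no knots between the blocks.

Each switch block contributes at least $E$ to the squared error. Hence it contributes at most $E+1$, and each link block contributes at most $1$. By the choice of $M$, the knot $t_j$ of the $j$-th link block satisfies $|t_j-\theta_j|<m+2$. Apply Lemma \ref{lem:switch}(c) in every switch block. The outer pieces are preserved, so we obtain a function $\tilde s$ in some $\mathcal M_\omega$ with
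\[
\|F^*+p-s\|^2-\|F^*+p-\tilde s\|^2\ge(1-2\|p\|)\,\|s-\tilde s\|\ge0 .
\]
This proves \eqref{eq:reduce}.

On the $j$-th switch block every $s\in\mathcal M_\omega$ belongs to the translate of $V_{\omega_j}$. Thus $r_\omega\perp s-s_\omega$, and
\[
\|F^*+p-s\|^2=nE+2\ip{r_\omega}p+\|p-(s-s_\omega)\|^2 .
\]
In minimizing the last term we may assume $\|s-s_\omega\|\le2\|p\|$.

Let $\epsilon_j$ be the norm of $s-s_\omega$ on the $j$-th link block. This block has at least $m+1$ abscissae on either side of $(\theta_j-m-2,\theta_j+m+2)$. Hence the polynomial $a_j(x-t_j)^m-M(x-\theta_j)^m$, expanded about $\theta_j$, has coefficients bounded by $C\epsilon_j$. Its two leading coefficients give $|a_j-M|+|t_j-\theta_j|\le C\epsilon_j$.

For $m\ge2$ the function $t\mapsto(x-t)_+^m$ has a locally Lipschitz derivative. So at every abscissa
\begin{align*}
a_j(x-t_j)_+^m-M(x-\theta_j)_+^m={}&(a_j-M)(x-\theta_j)_+^m\\
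&-mM(t_j-\theta_j)(x-\theta_j)_+^{m-1}+O(n^m\epsilon_j^2).
\end{align*}
Therefore $\dist(s-s_\omega,T_\omega)\le Cn^{m+1}\|p\|^2$.

Conversely, let $\phi$ be the projection of $p$ onto $T_\omega$. Its two coefficients at $\theta_j$ are bounded by $C$ times its norm on the $j$-th link block. Choose $a_j,t_j$ so that the linear terms above have these coefficients. We obtain $s\in\mathcal M_\omega$ with $\|s-s_\omega-\phi\|\le Cn^{m+1}\|p\|^2$. The two estimates prove the lemma.
\end{proof}

Put $\zeta_0:=z_0z_2$ and $\zeta_1:=z_1z_2$; both are nonzero. Given numbers $d_{j,0},d_{j,1}$ $(j=1,\ldots,n)$, define
\begin{equation}\label{eq:rec}
R_0(\omega):=0,\qquad R_j(\omega):=\zeta_{\omega_j}R_{j-1}(\omega)+d_{j,\omega_j}.
\end{equation}
The chain can test whether this recursion ends at zero.

\begin{lemma}\label{lem:program}
There are vectors $f,f'$ and a number $\kappa$, given by $O(n)$ arithmetic operations on the $d_{j,i}$ and fixed algebraic constants, such that for all $\omega\in\{0,1\}^n$:
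\begin{itemize}
\item[(a)] $\ip{r_\omega}f$ does not depend on $\omega$;
\item[(b)] $2\ip{r_\omega}{f'}+\dist(f,T_\omega)^2=\kappa+\Phi(\omega)$, where $\Phi(\omega)=0$ if $R_n(\omega)=0$, and always $\Phi(\omega)\ge C_0^{-n}R_n(\omega)^2$. The integer $C_0$ depends only on $m$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $f$ be a linear function in the interior of each core $[X_j,X_j+4h]$, arbitrary at its two end points, and zero elsewhere. With $D_j:=D(\cdot-X_j)$ we have
\[
r_\omega=r_{(0,\ldots,0)}-\sum_j\omega_jD_j .
\]
Lemma \ref{lem:switch}(a) gives $\ip{D_j}f=0$, and (a) follows.

Let $u_j,v_j$ be the values of an element of $T_\omega$ at the ends of the $j$-th core. Once they are fixed, the cores, the links and the initial piece can be optimized separately. So $\dist(f,T_\omega)^2$ is the minimum of
\begin{equation}\label{eq:sum}
y_-u_1^2+\sum_{j=1}^nq_{j,\omega_j}(u_j,v_j)+\sum_{j=1}^{n-1}L_\theta(v_j,u_{j+1})+y_+v_n^2 .
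\end{equation}
Here $y_->0$, and $y_+>y$ by Lemma \ref{lem:link}. Furthermore
\[
q_{j,i}(u,v)=Q_i\big((u,v)-\mathbf c_j\big)+\mathbf b_j\cdot(u,v)+\text{const},\qquad i=0,1,
\]
where $\mathbf c_j\in\RR^2$ is the pair of end values of the linear function. The vector $\mathbf b_j\in\RR^2$ can be prescribed freely through the values of $f$ at the two end points.

Identify $Q_i$ with its matrix. The linear part of $q_{j,i}$ is $\mathbf b_j-2Q_i\mathbf c_j$. Since $Q_1-Q_0$ is nonsingular, the linear parts for $i=0$ and $i=1$ can be prescribed independently. By \eqref{eq:core} we can thus achieve
\[
q_{j,i}(u,v)=\gamma_i(v-z_iu-d_{j,i})^2+\tilde yu^2-yv^2+\kappa_{j,i}
\]
with constants $\kappa_{j,i}$. Insert this and \eqref{eq:link} into \eqref{eq:sum}. The terms with $y$ and $\tilde y$ telescope, and we get $\dist(f,T_\omega)^2=\sum_j\kappa_{j,\omega_j}+\Phi(\omega)$, where
\begin{align*}
\Phi(\omega):=\min_{u,v}\Big[&(y_-+\tilde y)u_1^2+\sum_{j=1}^n\gamma_{\omega_j}(v_j-z_{\omega_j}u_j-d_{j,\omega_j})^2\\
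&+\gamma_2\sum_{j=1}^{n-1}(u_{j+1}-z_2v_j)^2+(y_+-y)v_n^2\Big].
\end{align*}

All weights are positive. If $R_n(\omega)=0$, all $2n+1$ squares can be made zero. In general $R_n(\omega)$ is a linear combination of the $2n+1$ squared expressions, with coefficients at most $C^n$. The Cauchy--Schwarz inequality gives the lower bound for $\Phi$.

Finally, the choice
\[
f':=\sum_j\frac{\kappa_{j,1}-\kappa_{j,0}}{2\|D\|^2}\,D_j
\]
makes $\kappa:=2\ip{r_\omega}{f'}+\sum_j\kappa_{j,\omega_j}$ independent of $\omega$.
\end{proof}

We can now state the reduction. Since $\zeta_0$ and $\zeta_1$ may differ, each item uses two switches.

\begin{algorithm}\label{alg}
The input consists of positive integers $w_1,\ldots,w_r$ and a target $w_0$.
\begin{itemize}
\item[1.] Put $n:=2r$. Choose an integer $\Gamma=2^{O(n)}$ such that every product of at most $2n$ factors $|\zeta_0|,|\zeta_1|$ lies in $[1/\Gamma,\Gamma]$. Put $A_i:=(4\Gamma^2)^i(w_0+\ldots+w_r)$ for $i=0,\ldots,r$.
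\item[2.] For $i=1,\ldots,r$ put
\[
d_{2i-1,0}:=0,\quad d_{2i-1,1}:=A_i,\quad d_{2i,0}:=(\zeta_0\zeta_1)^iw_i-\zeta_0A_i,\quad d_{2i,1}:=0 .
\]
Then subtract $(\zeta_0\zeta_1)^rw_0$ from both $d_{n,0}$ and $d_{n,1}$.
\item[3.] Form $f,f',\kappa$ as in Lemma \ref{lem:program}, and put $\Delta:=C_0^{-n}\Gamma^{-2}$. With a small power of two $\varepsilon$ put
\[
\hat F:=F^*+\varepsilon f+\varepsilon^2f',\qquad \hat K:=nE+2\varepsilon\ip{r_\omega}f+\varepsilon^2(\kappa+\Delta/2).
\]
\item[4.] With a large integer $b$, output $k$ and integer approximations $F$ of $2^b\hat F$ and $K$ of $4^b\hat K$, each entry correct to within $1$.
\end{itemize}
The choice of $\varepsilon$ and $b$ is explained in the following proof.
\end{algorithm}

\begin{theorem}\label{th:main}
For every fixed $m\ge2$, Approximation problem \ref{def:problem} with $x_i=i$ is NP-hard. Unless ETH fails, it cannot be solved in time $2^{o(\mu)}N^{O(1)}$.
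\end{theorem}

\begin{proof}
Leave aside the final subtraction in step 2. The pair $(\omega_{2i-1},\omega_{2i})$ then acts in \eqref{eq:rec} as follows:
\[
\begin{array}{ll}
(0,1):\ R\mapsto\zeta_0\zeta_1R, &\quad (1,0):\ R\mapsto\zeta_0\zeta_1R+(\zeta_0\zeta_1)^iw_i,\\[3pt]
(1,1):\ R\mapsto\zeta_1^2R+\zeta_1A_i, &\quad (0,0):\ R\mapsto\zeta_0^2R+(\zeta_0\zeta_1)^iw_i-\zeta_0A_i .
\end{array}
\]
Suppose that some pair has equal entries, and let $i$ be the last such index. Then
\[
|R_n(\omega)|\ge A_i/\Gamma-\Gamma(A_0+\ldots+A_{i-1})\ge A_i/(2\Gamma)\ge1 .
\]
Otherwise
\[
R_n(\omega)=(\zeta_0\zeta_1)^r\Big(\sum_{i=1}^r\omega_{2i-1}w_i-w_0\Big).
\]
So $\min_\omega\Phi(\omega)=0$ if some subset of $w_1,\ldots,w_r$ has sum $w_0$, and $\min_\omega\Phi(\omega)\ge\Delta$ if none has.

Lemmas \ref{lem:perturb} and \ref{lem:program} give
\[
e_k(\hat F)=\hat K+\varepsilon^2\Big(\min_\omega\Phi(\omega)-\frac\Delta2\Big)+O\Big(\varepsilon^3n^{m+1}(1+\|f\|+\|f'\|)^3\Big).
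\]
The logarithms of $1+\|f\|+\|f'\|$ and of $1/\Delta$ are polynomially bounded in the length of the Subset Sum instance. Hence some $\varepsilon$ with polynomially many digits makes Lemma \ref{lem:perturb} applicable and the remainder smaller than $\varepsilon^2\Delta/4$. Then $e_k(\hat F)\le\hat K-\varepsilon^2\Delta/4$ in the solvable case, and $e_k(\hat F)\ge\hat K+\varepsilon^2\Delta/4$ otherwise.

The function $\sqrt{e_k}$ is the distance from a cone. It is positively homogeneous and has Lipschitz constant $1$. A polynomially bounded $b$ therefore preserves the separation in step 4, and $e_k(F)<K$ holds exactly in the solvable case.

The finitely many algebraic constants can be approximated to polynomially many digits in polynomial time. So Algorithm \ref{alg} runs in polynomial time. Its abscissae are consecutive integers, which we translate to start at $0$, and $\mu=O(r)$. Both assertions now follow from (A3).
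\end{proof}

\begin{remark}
In these instances the infimum is approached by splines whose knots coalesce in groups of $m$. By the argument of Remark \ref{rem:joint}, $e_k$ does not change if knots of multiplicity up to $m$ are admitted and counted with multiplicity. Theorem \ref{th:main} therefore holds for that formulation as well.
\end{remark}

\section{A matching upper bound and the case of broken lines}

Enumerating the positions of the knots, as in \cite{ckk}, and applying a standard decision procedure gives the order of growth that Theorem \ref{th:main} requires.

\begin{theorem}\label{th:upper}
For every fixed $m\ge1$, Approximation problem \ref{def:problem} can be solved in time $2^{O(\mu)}N^{O(1)}$.
\end{theorem}

\begin{proof}
With the knots $x_1,\ldots,x_\mu$ all data can be interpolated, so we may assume $k\le\mu$. There are at most $\binom{\mu+k}k\le4^\mu$ ways to assign ordered knots $t_j$ to intervals $[x_{i_j},x_{i_j+1}]$. For each assignment, $\|F-s\|^2<K$ is a polynomial inequality of degree at most $2m+2$ in the coefficients and knots of $s$. The assignment itself is expressed, with auxiliary real variables $\xi_j$, by the single equation
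\[
\sum_j\big((t_j-x_{i_j})(x_{i_j+1}-t_j)-\xi_j^2\big)^2=0 .
\]
These are two polynomial conditions of bounded degree in $O(\mu)$ variables, and (A2) applies.
\end{proof}

For $m=1$ a free knot between two abscissae separates the linear problems on its two sides. This is the principle behind the algorithm of \cite{ckk}, and it makes Lemma \ref{lem:link} unavailable. A slight change of the spacing supplies the missing real parameter.

\begin{theorem}\label{th:lines}
Let $m=1$, and let $\tau>0$ be fixed. Approximation problem \ref{def:problem} is NP-hard for abscissae whose gaps $x_{i+1}-x_i$ take at most two values, both in $[1,1+\tau]$. Unless ETH fails, it cannot be solved for such abscissae in time $2^{o(\mu)}N^{O(1)}$.
\end{theorem}

\begin{proof}
Lemmas \ref{lem:core} and \ref{lem:switch} include the case $m=1$. As a link we now take a single straight piece, over $\ell$ gaps of length $1$, then $\ell$ gaps of length $\theta$, and again $\ell$ gaps of length $1$. Its form $L_\theta$ has a positive mixed coefficient. For \eqref{eq:link} it thus suffices to achieve
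\begin{equation}\label{eq:match}
\min_u\,[L_\theta(1,u)+\tilde yu^2]=y .
\end{equation}

Pass to a sequence $h\to\infty$ along which $y/h\to Y\ge Z$ and $\tilde y/h\to\tilde Y$. For $\ell=\lfloor ah\rfloor$, the left side of \eqref{eq:match} divided by $h$ tends to
\[
J(a,\theta):=\min_{\pi\in\PP_1,\ \pi(0)=1}\Big[a\int_0^1\big(\pi(x)^2+\pi(1+\theta x)^2+\pi(1+\theta+x)^2\big)dx+\tilde Y\pi(2+\theta)^2\Big].
\]
As a function of $a$ this increases continuously and strictly from $0$ to $\infty$. The choice $\pi=1-x/3$ gives $J(a,1)\le a$. As $\theta\to\infty$ the minimizing slope is $O(1/\theta)$, so $\liminf J(a,\theta)\ge5a/4$. Since $J$ is rational in $\theta$, it is constant on no $\theta$-interval.

Choose $a_0\ge Y$ with $J(a_0,1)=Y$, and $\theta'\in(1,1+\tau)$ with $J(a_0,\theta')\ne Y$. For a suitable $a$ near $a_0$, the number $Y$ lies strictly between $J(a,1)$ and $J(a,\theta')$. For large $h$ in our sequence, \eqref{eq:match} then has an algebraic solution $\theta\in(1,\theta')$. Also $\ell>\bar h$, so the switch blocks keep unit spacing.

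Build the chain with these links and $k=5n$, omitting the terms at the points $\theta_j$. As the last link take a straight piece with unit gaps, long enough that $y_+>y$. The link blocks have quota zero. Lemma \ref{lem:perturb} then holds without remainder, for any spacing in the link blocks, because $\mathcal M_\omega=T_\omega$. Lemma \ref{lem:program} is unchanged.

To obtain rational abscissae, build the chain with a rational approximation $\tilde\theta$ of $\theta$, keeping the vectors $f,f'$. Only the forms $L_\theta$ in \eqref{eq:sum} are affected. For either spacing the minimizing values $u_j,v_j$ come from an orthogonal projection of $f$, so their norm is at most $\|f\|$. Hence $\dist(f,T_\omega)^2$ changes by at most $C|\theta-\tilde\theta|\,\|f\|^2$. Polynomially many digits of $\tilde\theta$ make this less than $\Delta/8$, and the proof of Theorem \ref{th:main} applies.
\end{proof}

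\begin{remark}
We have not decided whether the problem is NP-hard for broken lines on exactly equidistant abscissae. There the links depend on integer parameters only, and \eqref{eq:match} becomes a Diophantine condition for which we have no solution.
\end{remark}

\section*{Appendix A: Results used from the literature}

\begin{itemize}
\item[(A1)] (de Boor \cite{deboor,deboorTP}) Consider the B-splines $B_i$ of degree $d$ on an interval of length $w$ with $(d+1)$-fold end knots. They form a basis of the spline space, are nonnegative and sum to one. The integral of $B_i$ is the length of its support divided by $d+1$.

The coefficient of $B_i$ in a spline is determined by any polynomial piece $\pi$ within its support. By the de Boor--Fix formula it is bounded by $C_d\sum_lw^l\max|\pi^{(l)}|$, with maxima over the whole interval.

For increasing indices $i_1<\ldots<i_n$ and increasing points $\xi_1<\ldots<\xi_n$, the determinant $\det(B_{i_j}(\xi_l))$ is nonnegative. It is positive if $B_{i_j}(\xi_j)>0$ for all $j$.

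\item[(A2)] (Renegar \cite{renegar}) Consider a system of $q$ polynomial equations and inequalities of degree at most $d\geq2$ in $v$ variables, with integer coefficients of at most $N$ bits. Its solvability over $\RR$ can be decided in time $(qd)^{O(v)}N^{O(1)}$.

\item[(A3)] (Karp \cite{karp}; Impagliazzo, Paturi and Zane \cite{ipz}) Subset Sum is NP-complete. ETH states that, for some $\delta>0$, 3-SAT with $v$ variables cannot be solved in time $O(2^{\delta v})$. By the sparsification lemma and the usual reduction, which uses a number of items linear in the number of variables and clauses, ETH excludes an algorithm for Subset Sum with $r$ items that runs in time $2^{o(r)}$ times a polynomial in the input length.
\end{itemize}

\end{document}
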